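\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}{Condition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\bmu}{\pmb{\mu}}
\newcommand{\bN}{\pmb{N}}
\newcommand{\bY}{\pmb{Y}}
\newcommand{\br}{\pmb{r}}
\newcommand{\by}{\pmb{y}}

\title{Gaussian error exponents for heavy--tailed paired comparisons on every graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cardinal paired comparisons with independent errors of unknown distribution are studied on an arbitrary comparison graph. It is shown that a bound on the variance is enough to estimate a merit difference with the error exponent that least squares has under normal errors, including the leading constant, provided the required accuracy is small relative to the error scale. Nothing is assumed about the number of items, the degrees, the leverages or the spectral gap. At arbitrary accuracy, and with arbitrary covariates, the optimal exponent is determined up to a constant factor by a nonlinear conductance if the errors have more than four moments. With four or fewer moments this is false. A necessary and sufficient graph--based condition for uniform consistency is also obtained.
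\end{abstract}

\section{Introduction}

When items are ranked from point spreads, price differences or graded preferences, the quantity of main concern is the probability that two of them are placed in the wrong order. Such data often have heavy tails, and the comparisons are rarely balanced.

Let $\mathcal{G}=(\mathcal{V},\mathcal{E})$ be a connected multigraph whose $K$ vertices are the items and whose $n$ edges are the comparisons. An edge $e$, oriented from $e^{+}$ to $e^{-}$, carries the outcome
\begin{equation}\label{model}
Y_e=\mu_{e^{+}}-\mu_{e^{-}}+\epsilon_e ,
\end{equation}
where $\bmu=(\mu_1,\ldots,\mu_K)^\top$ is the vector of merits. Fix two items $u\neq v$ and put $\tau=\mu_u-\mu_v$. If the errors are independent with variance $\sigma^2$, the least squares estimator (LSE) of $\tau$ has variance $\sigma^2R$, where $R=R_{uv}$ is the effective resistance between $u$ and $v$ (e.g., Barooah and Hespanha 2007). For normal errors it therefore misses $\tau$ by $t$ or more with probability at most
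\begin{equation}\label{gauss}
2\exp\{-t^2/(2\sigma^2R)\}.
\end{equation}

Singh, Iliopoulos and Davidov (2024) developed a graph--based theory for the LSE. Their consistency and normality results need at most a variance. Their exponential bound for the ranks, however, needs subgaussian errors, a fixed $K$, and a spanning tree on which all sample sizes are of order $n$. Their uniform bounds for $K\to\infty$ need subgaussian errors and a complete or Erd\H{o}s--R\'enyi graph. They list estimation under heavy tails and inference under weak connectivity as open problems.

For $K=2$ the problem is that of estimating a mean, and Catoni (2012) showed that \eqref{gauss} can essentially be attained under a variance bound. His estimator softly truncates each residual. On a large sparse graph the residuals tell us little about the individual errors, because most of the $K-2$ nuisance merits may not be consistently estimable. Nor can these merits be handled by a union bound: if no pair is compared twice and $t\le\sigma$, the exponent in \eqref{gauss} is smaller than $K$. Our contributions are as follows.

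\begin{enumerate}
\item Catoni's theorem holds on every graph. Under a variance bound alone, \eqref{gauss} is attained with its exponent multiplied by $1-\eta$ whenever $t\le t_0(\eta)\sigma$. The number $t_0(\eta)$ does not depend on the graph. Exponential convergence of the ranks follows.

\item For every $t$, and in the presence of arbitrary covariates, the optimal exponent is found up to a constant factor when the errors have $p>4$ moments. The factor depends only on $p$.

\item Four moments is the exact threshold for the last result, even without covariates. For $p<4$ the optimal error probability can be polynomially small where the two--point lower bound is exponentially small.

\item As $K\to\infty$, uniformly consistent estimation of all merits under a variance bound is possible if and only if the cover time of the graph is $o(n)$.
\end{enumerate}

Section 2 introduces the estimator and Section 3 gives its error exponent. Covariates and the fourth moment threshold are treated in Section 4, and uniform consistency in Section 5. Section 6 relates the results to earlier work and lists what remains open. Proofs are in the Supplement.

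\section{Random paths: estimation and elementary properties}

Throughout, $p\geq2$ and the errors satisfy:

\begin{condition}\label{cond}
The $\epsilon_e$ are independent, with $\E\epsilon_e=0$ and $\E|\epsilon_e|^p\le\sigma^p$.
\end{condition}

The errors need not be symmetric or identically distributed. The minimax error probability is
\[
P^*_p(t)=\inf_{\widehat\tau}\ \sup\ \PP(|\widehat\tau-\tau|\ge t),
\]
where the supremum is over all parameter values and all error laws satisfying Condition \ref{cond}.

Let $\bN$ be the Laplacian of $\mathcal{G}$ and let $\pmb{\varphi}=\bN^{+}(\pmb{e}_u-\pmb{e}_v)$, so that $R=\varphi_u-\varphi_v$. The unit electrical current is $\theta_e=\varphi_{e^+}-\varphi_{e^-}$, and the LSE of $\tau$ is $\sum_e\theta_eY_e$. In Sections 2 and 3 we discard the edges with $\theta_e=0$ and orient the others so that $\theta_e>0$, changing the sign of $Y_e$ where necessary.

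Start a walk at $u$ and, until it reaches $v$, let it leave each vertex along an outgoing edge chosen with probability proportional to $\theta_e$. Let $\pi$ be the law of the resulting path $\gamma$, regarded as a set of edges. This is the classical random path representation of a flow (Lyons and Peres 2016). For $U\subseteq\mathcal{E}$ put
\[
a(U)=\pi(\gamma\cap U\ne\emptyset),\qquad a_e(U)=\pi(\gamma\cap U\neq\emptyset\mid e\in\gamma).
\]

\begin{lemma}\label{lem.path}
(a) $\pi(e\in\gamma)=\theta_e$, and $\sum_{e\in\gamma}\theta_e=R$ for every path in the support of $\pi$.

\noindent(b) For every set $\mathcal{A}$ of paths, $\sum_e\theta_e^2\,\pi(\mathcal{A}\mid e\in\gamma)=R\,\pi(\mathcal{A})$. In particular $\sum_e\theta_e^2=R$.

\noindent(c) $a(U)\le\sum_{e\in U}\theta_e\le|U|R$. If $U$ is itself a path in the support of $\pi$, then $a(U)\le R$.
\end{lemma}

By (a), the LSE is the $\pi$--average of the path sums $\sum_{e\in\gamma}Y_e$. If $a(U)<1$, averaging only over the paths that avoid $U$ gives
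\begin{equation}\label{LU}
L(U)=\frac{\sum_e\theta_e\{1-a_e(U)\}Y_e}{1-a(U)}=\tau+\frac{\sum_e\theta_e\{1-a_e(U)\}\epsilon_e}{1-a(U)} .
\end{equation}
Given an accuracy $t$, write
\[
k=t^2/(\sigma^2R).
\]
For a price $c>0$ and a budget $b$ with $2bt^2<\sigma^2$, define
\begin{equation}\label{tauc}
\widehat\tau_c=\min_{|S|\le bk}\ \max_{|S'|\le bk}\Big\{L(S\cup S')+\frac{ct}{k}\,(|S|-|S'|)\Big\}.
\end{equation}
This is well defined because $a(S\cup S')\le 2bkR<1$. One may think of $v$ and $u$ as each being allowed to strike comparisons from the record, at a fixed price per comparison. Our estimator is an average over $J$ prices:
\begin{equation}\label{tauhat}
\widehat\tau=\sum_{j=1}^{J}\frac{2j-1}{J^2}\,\widehat\tau_{c_j},\qquad c_j=\sqrt2\,j/J .
\end{equation}

\section{Exponential convergence under a finite variance}

\begin{theorem}\label{thm.main}
Let Condition \ref{cond} hold with $p=2$. For every $\eta\in(0,1)$ there are $J$, $b$ and $t_0>0$, depending only on $\eta$, with the following property. For every connected graph, every pair of items and every $0<t\le t_0\sigma$, the estimator \eqref{tauhat} satisfies
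\[
\PP(|\widehat\tau-\tau|\ge t)\le2\exp\Big\{-(1-\eta)\frac{t^2}{2\sigma^2R}\Big\}.
\]
Conversely, $P_2^*(t)\ge\Phi(-\sqrt{k})$ for all $t>0$, where $\Phi$ is the standard normal distribution function. Hence, along any sequence of graphs and accuracies with $t/\sigma\to0$ and $k\to\infty$,
\[
-\log P^*_2(t)=(1+o(1))\,\frac{t^2}{2\sigma^2R}.
\]
\end{theorem}

Equivalently, the error at confidence level $1-\delta$ is at most $(1+o(1))\sigma\sqrt{2R\log(2/\delta)}$ as soon as $R\log(2/\delta)\to0$. For two items $R=1/n$, and both the bound and the condition reduce to those of Catoni (2012).

\begin{example}
The LSE is far from this bound on every graph. Let $k>1$. Let $\epsilon_e$ equal each of $\pm t/\theta_e$ with probability $\sigma^2\theta_e^2/(2t^2)$, and zero otherwise. With probability at least $k^{-1}(1-k^{-1})$ exactly one error is nonzero, and then the LSE misses $\tau$ by $t$. Thus \eqref{tauhat} replaces a worst case error probability of about $1/k$ by one of about $e^{-k/2}$.
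\end{example}

Theorem \ref{thm.main} rests on the next proposition. It says that $\widehat\tau_c$ behaves as if the unobservable errors had been clipped one by one. Let
\[
z_e=k\theta_e\epsilon_e/t,\qquad \psi_c(z)=\max\{-c,\min(z,c)\}.
\]

\begin{proposition}\label{prop.clip}
Let Condition \ref{cond} hold with $p=2$. Let $c>0$, $\alpha\in(0,1)$, $M\ge1$ and $b\ge 2/c^2+M$. There is $t_1=t_1(c,\alpha,M,b)>0$ such that, if $t\le t_1\sigma$ and $k\ge1$, then with probability at least $1-7e^{-Mk}$,
\[
\Big|\frac kt(\widehat\tau_c-\tau)-\sum_e\psi_c(z_e)\Big|\le\alpha k .
\]
\end{proposition}

The reason is Lemma \ref{lem.path}(c). There are only $O(k)$ influential errors, and two independent paths share an edge with probability at most $R$. When $kR=t^2/\sigma^2$ is small, the paths through different influential errors are mostly disjoint. Striking a comparison then removes essentially at most one such error, however the comparison is chosen.

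To rank the items, compute \eqref{tauhat} for every pair, declare a winner according to its sign, and order the items by their numbers of wins. A union bound gives:

\begin{corollary}
In the setting of Theorem \ref{thm.main}, suppose that $|\mu_i-\mu_j|\ge t$ for all $i\ne j$, where $t\le t_0\sigma$. Then the estimated ranking is wrong with probability at most
\[
2\sum_{i<j}\exp\{-(1-\eta)t^2/(2\sigma^2R_{ij})\}.
\]
\end{corollary}

If every pair on some spanning tree is compared at least $m$ times, then $R_{ij}\le(K-1)/m$. For fixed $K$ the ranks therefore converge exponentially in $m$. This is the conclusion of Theorem 3.5 of Singh et al. (2024), for the new estimator, without subgaussian errors and without requiring $m$ to be of order $n$.

\section{Covariates, large deviations and the fourth moment}

We now allow any $t>0$ and the model
\begin{equation}\label{model.cov}
Y_e=\mu_{e^+}-\mu_{e^-}+\pmb{x}_e^\top\pmb{\beta}+\epsilon_e ,
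\end{equation}
with any number of fixed covariates. Let $\mathcal{L}\subseteq\mathbb{R}^n$ be the space of possible values of $\E\bY$. Let $\tau$ be any nonzero estimable linear function of $(\bmu,\pmb\beta)$, regarded as a linear functional on $\mathcal{L}$. Only the fact that $\mathcal{L}$ is a subspace will be used, so Theorem \ref{thm.cov} below holds for every fixed design linear model. Define
\[
I(t)=\min\Big\{\sum_e\log(1+y_e^2):\ \by\in\mathcal{L},\ \tau(\by)=t\Big\},\qquad t\geq 0.
\]
This function is nondecreasing. For a merit difference in model \eqref{model} it is a nonlinear conductance. It behaves like $t^2/R$ as $t\to0$, and like $2\log t$ times the size of a minimum $u$--$v$ cut as $t\to\infty$.

For $\br\in[1,\infty)^n$, let $\pmb\theta(\br)$ minimize $\sum_er_e\theta_e^2$ subject to $\pmb\theta^\top\by=\tau(\by)$ for all $\by\in\mathcal{L}$, and let $R(\br)$ be the minimum. Thus $\pmb\theta(\br)^\top\bY$ is the weighted LSE with weights $1/r_e$. The numbers $q_e=r_e\theta_e(\br)^2/R(\br)$ sum to one.

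A \emph{move} from $\br$ selects a nonempty set $S\subseteq\{e:q_e>0\}$ and multiplies each $r_e$, $e\in S$, by
\[
f_e=9\max\{1,\ 1/(|S|q_e)\}.
\]
The move costs $\sum_{e\in S}\log f_e$. Two players start from $\br=\pmb1$, each with a budget $B$. They take turns, and on each turn a player either makes an affordable move or passes. Play stops after two consecutive passes. The payoff is the final value of $\pmb\theta(\br)^\top\bY$, which one player maximizes and the other minimizes. Let $\widetilde\tau_B$ be the value of this finite game. It does not depend on $\sigma$ or $p$.

\begin{theorem}\label{thm.cov}
Let Condition \ref{cond} hold with $p>4$, and put $\kappa=\min(1,p/2-2)$. For every design and every $B>0$, with probability at least $1-12e^{-\kappa B}$,
\begin{equation}\label{dev}
|\widetilde\tau_B-\tau|\le31\sigma\sqrt{BR_B},\qquad R_B=\max\Big\{R(\br):\ \br\in[1,\infty)^n,\ \sum_e\log r_e\le2B\Big\}.
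\end{equation}
Moreover, for every $t>0$,
\begin{equation}\label{twosided}
\tfrac14\exp\{-(2p+4)I(t/\sigma)\}\le P_p^*(t)\le2\exp\{-\kappa I(t/\sigma)/4000\}.
\end{equation}
\end{theorem}

The lower bound in \eqref{twosided} comes from testing two fixed parameter values under IID Student errors, and it holds for every $p\ge2$. For $p>4$, therefore, not knowing the nuisance parameters and the error laws costs only a constant factor in the exponent. For $p\le4$ the cost can be unbounded.

\begin{theorem}\label{thm.four}
Let $2\le p\le4$ and $\sigma=1$. In model \eqref{model} there is a sequence of simple graphs, pairs of items and accuracies $t$ along which
\[
I(t)\to\infty\qquad\text{and}\qquad -\log P^*_p(t)=o(I(t)).
\]
If $p<4$, the sequence can be chosen so that $P_p^*(t)\ge c_p\,I(t)^{-2p/(4-p)}$ with $c_p>0$. These lower bounds on the error probability hold even for IID errors with a known symmetric law.
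\end{theorem}

The graphs are built from a path of $N$ comparisons, each backed up by a parallel path of $N$ comparisons, and so on recursively. A shift in $\tau$ can be hidden by a nested chain of outliers, with one outlier at each level. Two competing explanations of the data can share this chain by taking alternate levels. An outlier of size about $\sqrt N$ has probability about $N^{-p/2}$, and there are $N^2$ ways of descending two levels. The two effects balance at $p=4$.

\section{Infinite number of items}

Return to model \eqref{model}, with $\sum_i\mu_i=0$. Let $\pmb{Z}\sim\mathcal{N}_K(\pmb0,\bN^+)$ and put $w(\mathcal{G})=\E\max_iZ_i$.

\begin{theorem}\label{thm.unif}
Let Condition \ref{cond} hold with $p=2$. There is a universal constant $C$ such that, whenever $8\le A\le1/(Cw(\mathcal{G}))$, some estimator satisfies
\[
\PP\{\|\widehat{\bmu}-\bmu\|_\infty>CA\sigma w(\mathcal{G})\}\le e^{-A^2/4}.
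\]
For fixed $\sigma$, a sequence of graphs admits estimators with $\|\widehat{\bmu}-\bmu\|_\infty\to0$ in probability, uniformly over the merits and the error laws, if and only if $w(\mathcal{G})\to0$.
\end{theorem}

Ding, Lee and Peres (2012) proved that the cover time of the random walk on $\mathcal{G}$ is within universal constant factors of $n\,w(\mathcal{G})^2$. The criterion therefore says that the cover time is $o(n)$. It is the same criterion as for normal errors.

\section{Discussion}

On every comparison graph, heavy tails leave the Gaussian exponent intact at accuracies that are small relative to $\sigma$. At larger accuracies the answer depends on whether there are more than four moments. We compare these findings with three lines of work.

\begin{enumerate}
\item Mean estimation and regression (Theorem \ref{thm.main}): For one mean, subgaussian estimators were studied by Catoni (2012) and Devroye et al. (2016), and Lee and Valiant (2022) attained the sharp constant without knowing the variance. The last step of our proof is Catoni's exponential moment argument, with the influence function of Catoni and Giulini (2017). Min--max estimators for heavy--tailed regression go back to Audibert and Catoni (2011). The guarantees there, and in Sun et al. (2020), El Hanchi et al. (2024) and Tajdini et al. (2026), involve the number of parameters. The new ingredient here is Proposition \ref{prop.clip}, which does not.

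\item Two--point bounds (Theorems \ref{thm.cov} and \ref{thm.four}): For linear functionals over convex models, Le Cam's two--point bound is attainable up to constants (Donoho and Liu 1991, Juditsky and Nemirovski 2009). Our model is not convex, since moments are bounded about an unknown mean. Compton and Valiant (2025) gave positive and negative results for nonconvex location problems in one dimension. Here the obstruction comes from the nuisance parameters. The counting of moves in the proof of Theorem \ref{thm.cov} is in the spirit of the container method of Kleitman and Winston (1982).

\item General comparison graphs (Theorem \ref{thm.unif}): For the Bradley--Terry model, error bounds in terms of resistances or the spectral gap were given by Hendrickx et al. (2019), Chen (2023), Han et al. (2026) and Yang and Ma (2026). Outcomes in that model are bounded, and the difficulty is the nonlinear link. Our passage from pairs to all items is a direct use of generic chaining (Talagrand 2014).
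\end{enumerate}

Three questions remain open.

\begin{enumerate}
\item \textbf{Computation:} Direct evaluation of \eqref{tauc} examines $n^{O(k)}$ pairs of sets, and $\widetilde\tau_B$ uses up to $2e^{2B}$ weighted least squares fits. We do not have algorithms that are polynomial in $n$ and the exponent. The value of $t_0(\eta)$ given by the proof is also far too small for numerical use.

\item \textbf{Adaptation:} The estimator \eqref{tauhat} uses $t$ and the bound $\sigma$. We do not know whether the sharp constant is attainable on every graph when $\sigma$ is unknown.

\item \textbf{Four or fewer moments:} For $p\le4$ and $t\gg\sigma$, Theorem \ref{thm.four} shows that $I(t/\sigma)$ is not in general the right exponent. It does not identify the right one.
\end{enumerate}

\section*{References}
{\small
\begin{description}\setlength{\itemsep}{-2pt}
\item Audibert JY, Catoni O (2011). Robust linear least squares regression. \emph{Ann. Statist.} 39.
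\item Barooah P, Hespanha JP (2007). Estimation on graphs from relative measurements. \emph{IEEE Control Syst. Mag.} 27.
\item Catoni O (2012). Challenging the empirical mean and empirical variance: a deviation study. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 48.
\item Catoni O, Giulini I (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.
\item Chen Y (2023). Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821.
\item Compton S, Valiant G (2025). Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730.
\item Devroye L, Lerasle M, Lugosi G, Oliveira RI (2016). Sub-Gaussian mean estimators. \emph{Ann. Statist.} 44.
\item Ding J, Lee JR, Peres Y (2012). Cover times, blanket times, and majorizing measures. \emph{Ann. Math.} 175.
\item Donoho DL, Liu RC (1991). Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19.
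\item El Hanchi A, Maddison CJ, Erdogdu MA (2024). Minimax linear regression under the quantile risk. arXiv:2406.12145.
\item Han R, Luo Y, Xu Y (2026). Bradley-Terry model under general comparison graphs. arXiv:2610.06237.
\item Hendrickx J, Olshevsky A, Saligrama V (2019). Graph resistance and learning from pairwise comparisons. \emph{Proc. ICML}.
\item Juditsky A, Nemirovski A (2009). Nonparametric estimation by convex programming. \emph{Ann. Statist.} 37.
\item Kleitman DJ, Winston KJ (1982). On the number of graphs without 4-cycles. \emph{Discrete Math.} 41.
\item Lee JCH, Valiant P (2022). Optimal sub-Gaussian mean estimation in $\mathbb{R}$. \emph{Proc. 62nd FOCS}.
\item Lyons R, Peres Y (2016). \emph{Probability on Trees and Networks}. Cambridge University Press.
\item Singh R, Iliopoulos G, Davidov O (2024). Least squares for cardinal paired comparisons data. arXiv:2401.07018.
\item Sun Q, Zhou WX, Fan J (2020). Adaptive Huber regression. \emph{J. Amer. Statist. Assoc.} 115.
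\item Tajdini A, Lee JCH, Scarlett J, Jamieson K (2026). Optimal linear regression without a variance. arXiv:2611.27983.
\item Talagrand M (2014). \emph{Upper and Lower Bounds for Stochastic Processes}. Springer.
\item Tsybakov AB (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item Yang Y, Ma C (2026). Graph-monotone entrywise guarantees for MLE and Rank Centrality on general comparison graphs. arXiv:2610.09030.
\end{description}}

\appendix
\section{Supplement}

By rescaling, we take $\sigma=1$ in all proofs.

\subsection*{Proof of Lemma \ref{lem.path}:}

\begin{proof}
Since $\bN\pmb\varphi=\pmb e_u-\pmb e_v$, the net outflow of $\pmb\theta$ is $1$ at $u$, $-1$ at $v$ and $0$ elsewhere. By the maximum principle no current enters $u$ or leaves $v$. The potential $\pmb\varphi$ strictly decreases along the walk, so the walk reaches $v$. Induction over the vertices, in decreasing order of potential, shows that each vertex other than $v$ is visited with probability equal to its outflow. Hence $\pi(e\in\gamma)=\theta_e$. The sum $\sum_{e\in\gamma}\theta_e$ telescopes to $\varphi_u-\varphi_v=R$, which proves (a).

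The left side of (b) equals $\sum_{\gamma\in\mathcal{A}}\pi(\gamma)\sum_{e\in\gamma}\theta_e=R\pi(\mathcal{A})$. Part (c) follows from a union bound and (a), which in particular gives $\theta_e\le R$.
\end{proof}

\subsection*{Proof of Proposition \ref{prop.clip}:}

Put $v_e=k\theta_e^2/R$. Then $\E z_e=0$, $\E z_e^2\le v_e$ and $kR=t^2$. By Lemma \ref{lem.path}(b),
\begin{equation}\label{v}
\sum_ev_e=k,\qquad \sum_ev_e\,\pi(\mathcal{A}\mid e\in\gamma)=k\pi(\mathcal{A}),\qquad\sum_ev_ea_e(U)=ka(U).
\end{equation}
For $s>0$ let $\Lambda_s=\{e:|z_e|>s\}$. Since $\PP(e\in\Lambda_s)\le v_e/s^2$, independence gives $\E\exp|\Lambda_s|\le\exp(2k/s^2)$. Therefore
\begin{equation}\label{count}
\PP\{|\Lambda_s|>(2/s^2+M)k\}\le e^{-Mk}.
\end{equation}
We need one lemma for the large errors and one for the small errors. In both, $k\ge1$, $M\geq1$ and $0<\zeta\le1/2$.

\begin{lemma}\label{lem.large}
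If $t$ is small enough, depending only on $\zeta$ and $M$, then with probability at least $1-2e^{-Mk}$,
\[
\sum_{e\in\Lambda_\zeta}a_e(U)\le|U|+\zeta k\qquad\text{for all }U\subseteq\mathcal{E}.
\]
\end{lemma}

\begin{proof}
Write $\Lambda=\Lambda_\zeta$ and $h=(2/\zeta^2+M)k$. For each edge $e$ draw an auxiliary path $\gamma_e$ from $\pi(\cdot\mid e\in\gamma)$, independently of everything else. Fix an ordering of the edges. Let $\Lambda'$ consist of the first $\lfloor h\rfloor$ members of $\Lambda$, or of all of them if there are fewer. Call $e\in\Lambda'$ a \emph{repeat} if $\gamma_e$ shares an edge with $\gamma_{e'}$ for some earlier $e'\in\Lambda'$. Let $X$ be the number of repeats.

The members of $\Lambda'$ that are not repeats have pairwise edge--disjoint paths. So a set $U$ meets at most $|U|+X$ of the paths $\gamma_e$, $e\in\Lambda'$. Averaging over the auxiliary paths gives
\begin{equation}\label{avg}
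\sum_{e\in\Lambda'}a_e(U)\le|U|+\E(X\mid\Lambda)\qquad\text{for all }U.
\end{equation}

Reveal the pairs $(\I\{e\in\Lambda\},\gamma_e)$ in order, and let $p_e$ be the conditional probability, given the past, that $e$ is a repeat. Let $\mathcal{A}$ be the random set of all paths that share an edge with some $\gamma_{e'}$, $e'\in\Lambda'$. Every path that would make $e$ a repeat belongs to $\mathcal{A}$. Hence, for every realization, $p_e\le\zeta^{-2}v_e\pi(\mathcal{A}\mid e\in\gamma)$. Lemma \ref{lem.path}(c) gives $\pi(\mathcal{A})\le hR$, so by \eqref{v},
\[
\sum_ep_e\le\zeta^{-2}khR=ht^2/\zeta^2 .
\]
For $s>0$, the successive products of $\exp\{s\I(e\text{ is a repeat})-(e^s-1)p_e\}$ form a supermartingale. With Jensen's inequality this gives
\[
\E\exp\{s\E(X\mid\Lambda)\}\le\E e^{sX}\le\exp(e^sht^2/\zeta^2).
\]
Take $s=(M+1)/\zeta$, and take $t$ so small that $e^s(2/\zeta^2+M)t^2\le\zeta^2$. The right side is then at most $e^k$, so $\PP\{\E(X\mid\Lambda)>\zeta k\}\le e^{-Mk}$. By \eqref{count}, $\Lambda'=\Lambda$ with probability at least $1-e^{-Mk}$. Now apply \eqref{avg}.
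\end{proof}

\begin{lemma}\label{lem.small}
If $t\le\zeta^2$, then with probability at least $1-2e^{-Mk}$,
\[
\Big|\sum_{e\notin\Lambda_\zeta}z_ea_e(U)\Big|\le\zeta(21|U|+16Mk)\qquad\text{for all }U\subseteq\mathcal{E}.
\]
\end{lemma}

\begin{proof}
Let $\bar z_e=z_e\I\{|z_e|\le\zeta\}$. Since $\E z_e=0$, we have $|\E\bar z_e|\le v_e/\zeta$. By \eqref{v} and Lemma \ref{lem.path}(c),
\begin{equation}\label{bias}
\sum_e|\E\bar z_e|\,a_e(U)\le ka(U)/\zeta\le|U|t^2/\zeta\le\zeta|U| .
\end{equation}
The variables $\xi_e=(\bar z_e-\E\bar z_e)/(2\zeta)$ are centered, with $|\xi_e|\le1$ and $\E\xi_e^2\le v_e/\zeta^2$.

Put $w_e=k\theta_e/\zeta^2$. Then $w_e\le t^2/\zeta^2\le1/4$ and $\sum_ew_e^2=kt^2/\zeta^4\le k$. Say that $e$ has level $\ell\ge0$ if $\exp(-2^{\ell+1})<w_e\le\exp(-2^\ell)$. Given $U$, let $m_\ell$ be the number of its edges of level $\ell$. Let $U_\ell$ be the set of its edges of level at most $\ell$, with $U_{-1}=\emptyset$. Then
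\[
\sum_e\xi_ea_e(U)=\sum_{\ell\ge0}D_\ell,\qquad D_\ell=\sum_e\xi_e\{a_e(U_\ell)-a_e(U_{\ell-1})\},
\]
and $D_\ell$ depends on $U$ only through $U_\ell$.

For $d\in[0,1]$ and $s>0$, expanding the exponential gives $\log\E\exp(\pm sd\xi_e)\le e^sd\,\E\xi_e^2$. Taking $s=2^\ell$, and using \eqref{v} and Lemma \ref{lem.path}(c), we obtain
\[
\log\E\exp(\pm2^\ell D_\ell)\le\exp(2^\ell)\,\frac{k\{a(U_\ell)-a(U_{\ell-1})\}}{\zeta^2}\le\exp(2^\ell)\sum_{e\in U_\ell\setminus U_{\ell-1}}w_e\le m_\ell .
\]
Let $Q(U)=\sum_{e\in U}\{1+2\log(1/w_e)\}$. By Markov's inequality,
\[
\PP\{2^\ell|D_\ell|>Q(U_\ell)+(M+1)k+\ell+1\}\le2e^{-(M+1)k-\ell-1}\prod_{e\in U_\ell}w_e^2 .
\]
The sum of the last product over all sets $U_\ell$ is at most $\prod_e(1+w_e^2)\le e^k$. Summing also over $\ell$, we find that with probability at least $1-2e^{-Mk}$ none of these events occurs. In that case, since $Q(U_\ell)\le5\sum_{j\le\ell}2^jm_j$, every $U$ satisfies
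\[
\sum_\ell|D_\ell|\le10|U|+2(M+1)k+4\le10|U|+8Mk .
\]
Multiply by $2\zeta$ and add \eqref{bias}.
\end{proof}

\begin{proof}[Proof of the proposition]
Let $T_c=\sum_e\psi_c(z_e)$. We have $|\E\psi_c(z_e)|\le v_e/c$, and $e^x\le1+x+x^2$ for $|x|\le1$. Hence $\E\exp(\pm T_c/c)\le\exp(2k/c^2)$, and $|T_c|\le cbk$ with probability at least $1-2e^{-Mk}$.

Choose $\zeta\le\min(c,1/2)$ with $\zeta(42b+16M+c)\le\alpha/2$. For small $t$, with probability at least $1-7e^{-Mk}$, the conclusions of both lemmas hold, $|T_c|\le cbk$, and $|\Lambda_c|\le bk$. We work on this event.

In \eqref{tauc} take $S=\{e:z_e>c\}$, which is within the budget. Let $|S'|\le bk$ and $U=S\cup S'$. We have $a_e(U)=1$ on $S$ and $z_e\le\psi_c(z_e)$ off $S$. Therefore
\[
\sum_ez_e\{1-a_e(U)\}\le T_c-\sum_e\psi_c(z_e)a_e(U).
\]
By Lemma \ref{lem.small}, the edges outside $\Lambda_\zeta$ contribute at most $\zeta(42b+16M)k$ in absolute value to the last sum. For the other edges, $S\subseteq\Lambda_\zeta$ and Lemma \ref{lem.large} give
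\[
-\sum_{e\in\Lambda_\zeta}\psi_c(z_e)a_e(U)\le-2c|S|+c\sum_{e\in\Lambda_\zeta}a_e(U)\le c(|S'|-|S|)+c\zeta k .
\]
Consequently
\[
\sum_ez_e\{1-a_e(U)\}\le W:=T_c+c(|S'|-|S|)+\alpha k/2 .
\]
Now $|W|\le(2cb+1)k$ and $a(U)\le2bt^2$. So for small $t$, \eqref{LU} yields
\[
\frac kt\{L(U)-\tau\}\le\frac{W}{1-a(U)}\le W+\alpha k/2 .
\]
Add $c(|S|-|S'|)$ and maximize over $S'$. This gives $k(\widehat\tau_c-\tau)/t\le T_c+\alpha k$.

The event on which we work is unchanged when all errors change sign, so the same argument applies to $-\bY$. A min--max is at least the corresponding max--min, which here means $\widehat\tau_c(\bY)\ge-\widehat\tau_c(-\bY)$. Hence $k(\widehat\tau_c-\tau)/t\ge T_c-\alpha k$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm.main}:}

\begin{proof}
The upper bound is trivial for $k<1$, so let $k\ge1$. The function $\psi^*(z)=\int_0^{\sqrt2}\psi_c(z)\,c\,dc$ equals $z-z^3/6$ on $[-\sqrt2,\sqrt2]$ and is constant on either side of this interval. It satisfies
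\begin{equation}\label{catoni}
\exp\psi^*(z)\le1+z+z^2/2 .
\end{equation}
Indeed, the derivative of $\log(1+z+z^2/2)-z+z^3/6$ is $z^3(2+z)/\{4(1+z+z^2/2)\}$, which has the sign of $z$ on the interval. Outside the interval the right side of \eqref{catoni} increases as $z$ moves away from it.

Let $\psi=\sum_{j=1}^J(2j-1)J^{-2}\psi_{c_j}$. This function is obtained from the integral defining $\psi^*$ by rounding the clipping level up to the next $c_j$. The rounding changes $\psi_c(z)$ by at most $\sqrt2/J$, and only if $c<|z|$. Thus $|\psi(z)-\psi^*(z)|\le(\sqrt2/J)z^2/2$. Both functions are bounded by $\sqrt2$, and $\sqrt2e^{\sqrt2}<6$, so
\[
\exp\psi(z)\le1+z+(1+6/J)z^2/2 .
\]
Since $\psi$ is odd, $T=\sum_e\psi(z_e)$ satisfies $\E e^{\pm T}\le\exp\{(1+6/J)k/2\}$.

Take $J=\lceil24/\eta\rceil$ and $\alpha=\eta/8$. Take $M\ge1$ with $7Je^{1/2-M}\le2(1-e^{-\eta/4})$, and let $b=J^2+M$. Let $t_0$ be the smallest of the values $t_1$ given by Proposition \ref{prop.clip} for $c_1,\ldots,c_J$. Outside an event of probability $7Je^{-Mk}$, the inequality $|\widehat\tau-\tau|\ge t$ implies $|T|\ge(1-\alpha)k$. Hence
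\[
\PP(|\widehat\tau-\tau|\ge t)\le2e^{-(1-\eta/2)k/2}+7Je^{-Mk}\le2e^{-(1-\eta)k/2},
\]
where the last step uses $k\ge1$.

For the converse take standard normal errors and $\bmu=\pm t\pmb\varphi/R$. Then $\tau=\pm t$, and the two mean vectors are at distance $2\sqrt k$. Every test between them errs with probability at least $\Phi(-\sqrt k)$ under one of them. Apply this to the sign of an estimator. The asymptotic statement follows since $\eta$ is arbitrary.
\end{proof}

\subsection*{Proof of Theorem \ref{thm.cov}:}

\begin{proof}
\emph{Counting plays.} From any state, the moves satisfy
\begin{equation}\label{kraft}
\sum_Se^{-\mathrm{cost}(S)}\le\sum_{m\ge1}\Big(\frac m9\Big)^m\sum_{|S|=m}\prod_{e\in S}q_e\le\sum_{m\ge1}\frac{(m/9)^m}{m!}\le\frac{e}{9-e}<\frac7{16}.
\end{equation}
The sum of $e^{-\mathrm{cost}}$ over all finite sequences of moves from $\pmb1$ is therefore at most $2$. It is at most $8$ if each move also carries one of two labels. The cost of a sequence ending at $\br$ is $\sum_e\log r_e$. In particular, at most $2e^{2B}$ states can occur in the game.

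\emph{An honest strategy.} Call a move \emph{justified} if $\epsilon_e^2>r_ef_e$ for all $e\in S$. Call a state \emph{clean} if no move from it is justified. An honest player passes at clean states and otherwise makes a justified move. This strategy depends on the errors and is used only to bound the value of the game.

Fix a sequence of moves, each labelled ``honest'' or ``other'', with respective total costs $c_1$ and $c_2$. Suppose that all its honest moves are justified. Then, for each edge they touch, $\epsilon_e^2$ exceeds the product of the factors they apply to that edge. By independence and Markov's inequality this has probability at most $\exp(-pc_1/2)$. If $c_2\le B<c_1$, then
\[
\exp(-pc_1/2)\le\exp(-c_1-c_2)\exp\{-(p/2-2)B\}.
\]
Sum over the labelled sequences with $c_2\le B<c_1$. We find that, outside an event of probability $8e^{-\kappa B}$, an honest player can always afford the next justified move, whatever the opponent does. One of the two final passes belongs to the honest player. So each player can force the game to end at a clean state.

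\emph{The error at a clean state.} Fix a state $\br$, and now put $z_e=\theta_e(\br)\epsilon_e/\sqrt{R(\br)}$. Then $z_e^2=q_e\epsilon_e^2/r_e$ and $\E z_e^2\le q_e$. A move $S$ is justified exactly when $z_e^2>9\max(q_e,1/|S|)$ for all $e\in S$. Let
\[
O=\{e:z_e^2>9\max(q_e,1/B)\}.
\]
If $\br$ is clean, the $m$th largest of the $z_e^2$, $e\in O$, is at most $9/m$. Otherwise the $m$ largest would form a justified move. It follows that $|O|<B$ and $\sum_{e\in O}|z_e|\le6\sqrt B$.

The variables $\bar z_e=z_e\I\{e\notin O\}$ are independent, and $\sum_e|\E\bar z_e|\le\sum_eq_e\sqrt B/3=\sqrt B/3$. Let $s=\sqrt B/6$. If $q_e\ge1/B$ then $|\bar z_e|\le3\sqrt{q_e}$, and Hoeffding's lemma gives
\[
\log\E\exp\{\pm s(\bar z_e-\E\bar z_e)\}\le9s^2q_e/2 .
\]
If $q_e<1/B$ then $s|\bar z_e-\E\bar z_e|\le1$, and the same bound follows from $e^x\le1+x+x^2$. Therefore
\[
\PP\Big\{\Big|\sum_e(\bar z_e-\E\bar z_e)\Big|>24\sqrt B\Big\}\le2e^{-4B+B/8}\le2e^{-3B}.
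\]
The set of states that can occur is nonrandom, so we may take a union bound over it. Outside an event of probability $4e^{-B}$, every clean state in this set has $|\pmb\theta(\br)^\top\bY-\tau|\le31\sqrt{BR(\br)}$. Both players can force a clean state, which proves \eqref{dev}.

\emph{The upper bound in \eqref{twosided}.} By duality for least squares, for every $\br$ and $s>0$ there is $\by\in\mathcal{L}$ with $\sum_ey_e^2/r_e=s$ and $\tau(\by)=\sqrt{sR(\br)}$. Since $\log(1+y^2)\le\log r+y^2/r$ for $r\ge1$,
\[
I\big(\sqrt{sR(\br)}\big)\le\sum_e\log r_e+s .
\]
Thus $I(31\sqrt{BR_B})\le963B$. For $B=I(t)/1000$, monotonicity of $I$ gives $31\sqrt{BR_B}<t$. Hence $P_p^*(t)\le\min(1,12e^{-\kappa B})\le2e^{-\kappa B/4}$.

\emph{The lower bound.} Let the errors be IID with density proportional to $(1+x^2)^{-1-p/2}$. The substitution $x\mapsto1/x$ shows that $\E|\epsilon|^p=1$. By symmetry and concavity of the logarithm, the Kullback--Leibler divergence between this law and its shift by $y$ is
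\[
\Big(1+\frac p2\Big)\E\log\frac{1+(\epsilon+y)^2}{1+\epsilon^2}\le\Big(1+\frac p2\Big)\E\log\frac{1+\epsilon^2+y^2}{1+\epsilon^2}\le\Big(1+\frac p2\Big)\log(1+y^2).
\]
Let $\by$ attain $I(t)$. As $\log(1+4y^2)\le4\log(1+y^2)$, the models with means $\by$ and $-\by$ have divergence $D\le(2p+4)I(t)$. The two error probabilities of any test between them sum to at least $e^{-D}/2$ (Tsybakov 2009, Lemma 2.6). This completes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{thm.four}:}

\begin{proof}
Fix $N\geq100$. Let $\mathcal{G}_0$ consist of two terminals and no edges. Obtain $\mathcal{G}_{d+1}$ from a path of $N$ \emph{top} edges, oriented from $u$ to $v$, by attaching a copy of $\mathcal{G}_d$ in parallel with each top edge and in the same direction. For $d\ge1$ the graph $\mathcal{G}_d$ is simple and connected.

\emph{A lower bound on $I(t)$.} Deleting $j<d$ edges from $\mathcal{G}_d$ leaves a $u$--$v$ path with at most $(j+1)N$ edges. This follows by induction on $d$: use each top edge that remains, and replace each deleted one by a path through its parallel copy.

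Let $\by\in\mathcal{L}$ have $\tau(\by)=t$, and let $s\ge1$. Either at least $d$ edges have $|y_e|>s$, or there is a $u$--$v$ path of at most $dN$ edges on which $|y_e|\le s$. On such a path, the $|y_e|$ sum to at least $t/2$ either over the edges with $|y_e|\le1$ or over those with $1<|y_e|\le s$. Using $\log(1+y^2)\ge(\log2)\min(y^2,1)$ and the Cauchy--Schwarz inequality, we get
\begin{equation}\label{Ilow}
I(t)\ge\min\Big\{d\log(1+s^2),\ \frac{t^2\log2}{4dN},\ \frac{t\log2}{2s}\Big\}.
\end{equation}

\emph{A partial coupling.} Let $0<q<1/2$, $\Delta=(2q)^{-1/p}$ and $t=\Delta/2$. Let $\epsilon_e=\Delta\omega_e$, where the $\omega_e$ are IID, equal to each of $\pm1$ with probability $q$ and to $0$ otherwise. Condition \ref{cond} holds. Let $\nu_d$ be the law of $\omega$ on $\mathcal{G}_d$.

Call $(\omega,\omega')$ \emph{linked} if $\omega'_e-\omega_e=h_{e^+}-h_{e^-}$ for all $e$, for some $h\in\{0,1\}^{\mathcal V}$ with $h_u=1$ and $h_v=0$. We construct a measure $\Gamma_d$ on linked pairs whose first marginal is at most $\nu_d$ and whose second marginal is at most $q^{-1/2}\nu_d$. Its total mass $m_d$ will satisfy
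\begin{equation}\label{rec}
m_0=1,\qquad m_{d+1}=(1-2q)^N\{1-(1-\sqrt q\,m_d)^N\}.
\end{equation}

For $d=0$ take the unit mass on the pair of empty configurations. Given $\Gamma_d$, let $\Gamma'$ be $\sqrt q$ times its image under $(\omega,\omega')\mapsto(-\omega',-\omega)$. This measure is carried by linked pairs. Since $\nu_d$ is symmetric, its first marginal $\rho$ is at most $\nu_d$ and its second marginal is at most $\sqrt q\,\nu_d$.

Let $\Gamma_{d+1}$ be $(1-2q)^N$ times the sum over $j=1,\ldots,N$ of the following product measures.
\begin{itemize}
\item All top edges are $0$ in both configurations, except that the $j$th equals $1$ in the second.
\item The $j$th copy of $\mathcal{G}_d$ carries a pair with measure $\Gamma'$.
\item For $i\ne j$, the $i$th copy carries the same configuration in both members of the pair, with measure $\nu_d-\rho$ if $i<j$ and $\nu_d$ if $i>j$.
\end{itemize}
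These pairs are linked: extend the function $h$ of the $j$th copy by $1$ on the earlier copies and by $0$ on the later ones. The first marginal is carried by configurations whose top edges vanish. There it telescopes to $(1-2q)^N\{\nu_d^{\otimes N}-(\nu_d-\rho)^{\otimes N}\}$. So it is at most $\nu_{d+1}$, and \eqref{rec} holds. The second marginals of the $N$ terms have disjoint supports, since their top edges differ. Each has density at most $(1-2q)^N\sqrt q/\{q(1-2q)^{N-1}\}\le q^{-1/2}$ with respect to $\nu_{d+1}$. This completes the construction.

\emph{A lower bound on $P_p^*(t)$.} Suppose that an estimator has error probability at most $\delta$ for all $\bmu$. Let $F(\bmu,\omega)$ be the indicator that its error is at least $t$. For a linked pair, $(\bmu,\omega')$ and $(\bmu+\Delta h,\omega)$ produce the same data, while their values of $\tau$ differ by $2t$. Hence $F(\bmu,\omega')+F(\bmu+\Delta h,\omega)\ge1$. Summing over $\bmu\in\Delta\{1,\ldots,W\}^K$ gives
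\[
\sum_{\bmu\in\Delta\{1,\ldots,W+1\}^K}\{F(\bmu,\omega')+F(\bmu,\omega)\}\ge W^K .
\]
Integrate against $\Gamma_d$ and let $W\to\infty$. We obtain $(q^{-1/2}+1)\delta\ge m_d$, and so
\begin{equation}\label{Plow}
P_p^*(t)\ge m_d\sqrt q/2 .
\end{equation}

\emph{The case $p<4$.} Take $q=16/N^2$. Since $(1-32/N)(1-e^{-2})\ge1/2$, induction in \eqref{rec} gives $m_d\ge1/2$ for all $d$. Thus $P_p^*(t)\ge1/N$. Here $t$ is of order $N^{2/p}$. With $d=\lceil t/\sqrt N\rceil$ and $s=1$, \eqref{Ilow} shows that $I(t)$ is at least a constant multiple of $N^{(4-p)/(2p)}$ as $N\to\infty$. Both assertions follow.

\emph{The case $p=4$.} Take $d=\lceil\log N\rceil$ and $\sqrt q=1/(Nd^3)$. We have $(1-2q)^N\ge1/2$, and $1-(1-x)^N\ge Nx/2$ when $0\le Nx\le1$. So each step of \eqref{rec} multiplies the mass by at least $1/(4d^3)$. By \eqref{Plow}, $-\log P_4^*(t)=O(d\log d)$. Here $t^2$ is of order $Nd^3$, and \eqref{Ilow} with $s=N^{1/4}$ shows that $I(t)$ is at least a constant multiple of $d^2$. Let $N\to\infty$.
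\end{proof}

\subsection*{Proof of Theorem \ref{thm.unif}:}

\begin{proof}
The canonical metric of $\pmb Z$ is $d(i,j)=\sqrt{R_{ij}}$. By the majorizing measure theorem (Talagrand 2014, Theorem 2.4.1), there are sets $\mathcal{V}_s\subseteq\mathcal{V}$ with $|\mathcal{V}_0|=1$ and $|\mathcal{V}_s|\le2^{2^s}$ such that
\[
\max_i\sum_{s\ge0}2^{s/2}d(i,\mathcal{V}_s)\le C_0w(\mathcal{G}),
\]
where $C_0$ is universal. Let $i_s$ be a point of $\mathcal{V}_s$ nearest to $i$. Then $i_s=i$ for large $s$, and $\sum_{s\ge1}2^{s/2}d(i_s,i_{s-1})\le3C_0w(\mathcal{G})$.

Estimate each difference $\mu_{i_s}-\mu_{i_{s-1}}$ with $i_s\neq i_{s-1}$ by Theorem \ref{thm.main}, with $\eta=1/2$ and $t=A2^{s/2}d(i_s,i_{s-1})$. This is allowed when $C$ is large, because $t\le3C_0/C$. There are at most $2^{2^{s+1}}$ such differences at level $s$. The probability that some estimate misses its accuracy is therefore at most
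\[
\sum_{s\ge1}2^{2^{s+1}+1}\exp(-A^22^s/4)\le e^{-A^2/4}.
\]
Otherwise, summing along the chains estimates every $\mu_i-\mu_{i_0}$ to within $3C_0Aw(\mathcal{G})$. Centering the estimates at most doubles this error. This proves the first assertion, and the choice $A=w(\mathcal{G})^{-1/2}$ gives sufficiency in the second.

For necessity take standard normal errors. By Anderson's lemma the LSE is then minimax for each loss $\I\{\|\widehat{\bmu}-\bmu\|_\infty>t\}$, and its error is distributed as $\pmb Z$. Uniform consistency thus forces $\|\pmb Z\|_\infty\to0$ in probability. The mean of a norm of a centered Gaussian vector is at most a universal multiple of its median. Hence $w(\mathcal{G})\le\E\|\pmb Z\|_\infty\to0$.
\end{proof}

\end{document}
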